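# Undecidability of Nondeterministic Minimization for Canonical Register Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic register automaton (DRA) has a canonical form, which has the fewest registers and states among the equivalent well-typed DRAs. Li, Tang and Yen showed that this form can be computed and learned over both dense and non-dense ordered domains. We prove that its minimality guarantee cannot be extended, even approximately, to a comparison with nondeterministic automata. It is undecidable whether a canonical DRA with three registers has a nondeterministic equivalent with two. In contrast, it is decidable whether a DRA has a nondeterministic equivalent with one register. For every $k\ge2$, no algorithm distinguishes the DRAs with $72k$ registers that have a nondeterministic equivalent with two registers from those that have none with $k$. Finally, the least number of states of a nondeterministic equivalent cannot be approximated within any polynomial. The results hold over the rationals and the integers, with order or identity tests, for automata that store only values read from the input.

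## 1 Introduction

Angluin's algorithm [1] learns a finite automaton from queries, and it relies on the Myhill–Nerode theorem for a unique minimal target. *Register automata* (RAs) [12] read words over an infinite alphabet and keep finitely many letters for later comparison. Benedikt, Ley and Puppis [3] proved a Myhill–Nerode theorem for deterministic RAs (DRAs). Recently, Li, Tang and Yen [13] showed that the resulting canonical DRA is the same over $(\mathbb Q,<)$ and $(\mathbb Z,<)$. They deduced that it is computable over both domains, and they gave a learning algorithm with polynomially many queries.

In this paper, we ask how far the minimality guarantee of these algorithms can be improved. In [13, Sect. 2], an RA is called *data-minimal* if no equivalent RA has fewer registers, and *state-minimal* if no equivalent RA has fewer states. Each of these optima always exists. The algorithms of [13], however, optimize only among DRAs that are *well-typed*, meaning that the state determines the order of the stored values. Well-typedness costs no registers, but determinism can cost many. It is therefore natural to ask whether the unrestricted optima can be computed from the canonical DRA, or at least approximated.

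**Contributions.** We show that they cannot. In each result below, the input is deterministic, whereas the automata it is compared with may be nondeterministic. As in [13], no automaton may guess data values.

1. Data-minimality is undecidable for canonical DRAs with three registers (Theorem 4), and decidable for DRAs with at most two (Theorem 6).
2. For every $k\ge2$, no algorithm can tell, for a DRA with $72k$ registers, whether two registers suffice or more than $k$ are needed (Theorem 7). This gap is optimal up to the constant 72. The same barrier applies to learning with the queries of [13] (Corollary 10).
3. The least number of states of an equivalent RA cannot be approximated within any polynomial (Theorem 12).

The main difficulty is that inclusion and equivalence are decidable for DRAs. We therefore cannot place an automaton with an undecidable universality problem inside the input, as is usual in such reductions. We instead force the unknown *competitor* to act as that automaton. Our DRAs accept certain words by checking many equalities at once. A competitor with few registers cannot check them all, and its only safe way to accept is to find an error in a tiling encoded in the word. It succeeds on all these words exactly when no correct tiling exists.

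**Related Work.** For finite automata, Jiang and Ravikumar [11] proved that it is PSPACE-complete to decide whether a given DFA has an equivalent NFA of a given size. Björklund and Martens [4] showed that very little nondeterminism already makes minimization NP-hard. We study the counterpart of this problem over infinite alphabets. The minimization results of [2,3,13] concern deterministic competitors and are consistent with ours.

The closest undecidability results have nondeterministic *inputs*. Finkel [10] proved that clock minimization is undecidable for nondeterministic timed automata. Clemente, Lasota and Piórkowski [5] classified the decidability of the converse of our question, which asks whether a given RA has an equivalent DRA with $k$ registers. To our knowledge, minimizing the registers of a nondeterministic equivalent of a given DRA has not been treated before.

We use three known ideas. Encoding a computation by repeated data values, so that two registers can detect errors, comes from the undecidability proofs for universality [15,7]. Our decidability result adapts the universal automaton of a regular language [6]. Accepting all badly annotated words, in order to keep an automaton small, goes back to Meyer and Stockmeyer [14].

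## 2 Preliminaries

We fix a domain $(\Sigma,R)$, where $\Sigma\in\{\mathbb Z,\mathbb Q,\mathbb R\}$ and $R$ is $<$ or $=$. All results hold for each of these choices. Words $a_1\dots a_n$ and $b_1\dots b_n$ have the same *type* if $a_iRa_j\Leftrightarrow b_iRb_j$ for all $i,j$.

We use the model of [3,13]. A *$k$-RA* has a finite set of states $Q=Q_0\uplus\dots\uplus Q_k$, an initial state $q_0\in Q_0$, a set of final states, and a set of transitions $(p,\tau,E,q)$. Here $p\in Q_i$, $\tau$ is a type of length $i+1$, $E\subseteq\{1,\dots,i+1\}$, and $q\in Q_{i+1-|E|}$.

A *configuration* $(p,u)$ consists of a state $p\in Q_i$ and a word $u$ of $i$ distinct letters. The transition above can read $a$ from $(p,u)$ if $ua$ has type $\tau$. It leads to $(q,v)$, where $v$ is $ua$ with the positions in $E$ erased. If $a$ already occurs in $u$, the old copy must be erased. A word is accepted if some run on it leads from $(q_0,\varepsilon)$ to a final state. Acceptance depends only on the type of the word.

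An RA is a *DRA* if $p$ and $\tau$ determine the transition. It is *well-typed* if all transitions into the same state produce stored words of the same type. From any DRA one can compute the *canonical* DRA of its language, which has the fewest states and the fewest registers among the equivalent well-typed DRAs [3], [13, Sect. 3].

We write $\mathrm{reg}(L)$ for the least $k$ such that some $k$-RA recognizes $L$. Thus a $k$-RA for $L$ is data-minimal iff $k=\mathrm{reg}(L)$.

We describe automata as *programs* with finite control and $k$ variables. A program compares each input letter with its variables, and then keeps, clears or overwrites each variable, using the letter or another variable. Such a program translates into a well-typed $k$-RA, which is deterministic if the program is. The RA stores the distinct values of the variables. Its state records the control, the type of the stored word, and the position of each variable in that word. The languages recognized with $k$ variables are closed under union.

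An *$m$-gadget* is a word $c_0\dots c_{m-1}\,c'_0\dots c'_{m-1}$. Its position $j$ is *intact* if $c_j=c'_j$, and *broken* otherwise. A program can *inspect* position $j$ by keeping $c_j$ in one variable until $c'_j$ arrives.

**Example 1.** Let $L$ be the set of $m$-gadgets with a broken position. A DRA for $L$ must store all letters of the first half when they are distinct. However, $\mathrm{reg}(L)=1$, since an RA can guess which position to inspect. ∎

## 3 Data-Minimality of Canonical DRAs

In this section, we determine the number of registers at which data-minimality becomes undecidable. We begin with two tools that are used again in Sect. 4.

### 3.1 Cells and Free Positions

A *tiling system* $\mathcal T$ consists of a finite set $\Theta$, relations $H,V\subseteq\Theta^2$, and tiles $\theta_{\rm in},\theta_{\rm fin}\in\Theta$. It is *solvable* if some finite rectangle can be filled with tiles so that horizontal neighbors are in $H$, vertical neighbors are in $V$, the top left tile is $\theta_{\rm in}$, and the bottom right tile is $\theta_{\rm fin}$. Solvability is undecidable, by the standard encoding of halting computations (see [8]).

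Enumerate the set of *labels* $\Theta\times\{0,1\}^2$, and let $\ell$ be its size. In a label $(\theta,e,f)$, the bit $e$ marks the last column and the bit $f$ marks the last row. A *cell* is a word
$$x\,\lambda_1\dots\lambda_\ell\,y\,z .$$
We call $x$ its *name* and $y$ its *key*. The cell carries the $j$th label if $j$ is least with $\lambda_j=x$. If there is no such $j$, the cell is *idle*.

In a sequence of cells $1,\dots,n$, we write $x_t,y_t,z_t$ for the letters of cell $t$. Let $\mathrm{dn}(t)$ be the least $s>t$ with $x_s=y_t$, and let $\mathrm{rt}(t)$ be the least $s>t$ with $x_s=z_t$. Either may be undefined. Cell $t$ is *faulty* if it violates one of the following conditions. Conditions (C2)–(C5) apply only when the cell has a label $(\theta,e,f)$.

- **(C1)** If $t=1$, then the cell is labelled and its tile is $\theta_{\rm in}$.
- **(C2)** If $e=0$, then $\mathrm{rt}(t)$ exists and has a label $(\theta',e',f)$ with $(\theta,\theta')\in H$.
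- **(C3)** If $f=0$, then $\mathrm{dn}(t)$ exists and has a label $(\theta',e,f')$ with $(\theta,\theta')\in V$.
- **(C4)** If $e=f=0$, then $\mathrm{rt}(t)<\mathrm{dn}(t)$ and $y_{\mathrm{rt}(t)}=z_{\mathrm{dn}(t)}$, and this value is not the name of any cell $s$ with $\mathrm{rt}(t)<s\le\mathrm{dn}(t)$.
- **(C5)** If $e=f=1$, then $\theta=\theta_{\rm fin}$.

**Lemma 2.**

*(a) There is a deterministic program with two variables, called the fault test, that starts at cell $t$, is told whether $t=1$, and determines by the end of the word whether cell $t$ is faulty. Once it has read $y_t$, it keeps $y_t$ in its first variable.*

*(b) If $\mathcal T$ is unsolvable, every nonempty sequence of cells contains a faulty cell.*

*(c) If $\mathcal T$ is solvable, there is a nonempty sequence of labelled cells over the even integers with distinct keys and no faulty cell. Inserting idle cells with fresh letters anywhere after the first cell creates no faulty cell.*

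The proof is in Appendix A. Our words will consist of blocks of a fixed length, each containing one cell, so a program can locate the cells with its finite control. Note that a DRA can run only boundedly many fault tests at a time.

The second tool says that a run does not notice changes at positions that it does not inspect. Call a gadget *clean* if its first half has distinct letters and all its positions are intact. Fix a run on a word containing a clean gadget. Position $j$ of the gadget is *free* if

1. $c_j$ is not stored at the midpoint of the gadget, and
2. $c_j$ is not stored at the end of the gadget, or does not occur after the gadget.

For a run of a $k$-RA, at most $2k$ positions of the gadget are non-free. If the letters of the gadget do not occur after it, at most $k$ are non-free.

**Lemma 3.** *Let $w$ be a word over the even integers containing some disjoint clean gadgets, and fix an accepting run of an RA on $w$. Choose any set of free positions in these gadgets, and break each of them by adding $1$ to its letter $c'_j$. The RA accepts the resulting word.*

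*Proof.* The erasure sets of the run determine which occurrences of letters of $w$ are stored at each step. The same transitions form a run on the new word, provided that each occurrence, when it is read, compares with every stored occurrence as it did before.

Distinct even integers keep their order when some of them are increased by $1$. So suppose that the stored occurrence and the occurrence being read have the same value in $w$. We show that neither was changed.

If the occurrence being read is a changed $c'_j$, then the stored occurrence precedes the midpoint of that gadget, because the second half has distinct letters. This contradicts condition 1. If the stored occurrence is a changed $c'_j$, then the occurrence being read comes after the gadget, and $c_j$ is stored at the end of the gadget. This contradicts condition 2. ∎

### 3.2 Undecidability with Three Registers

**Theorem 4.** *From a tiling system $\mathcal T$ one can compute a canonical DRA with exactly three registers that has an equivalent nondeterministic $2$-RA iff $\mathcal T$ is unsolvable. Hence data-minimality of canonical $3$-DRAs is undecidable.*

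*Proof.* A block consists of a $3$-gadget followed by a cell. Consider a word of $n\ge1$ blocks. Let $\alpha_t$, $\beta_t$ and $\gamma_t$ state that the first, second and third position of gadget $t$ is intact, respectively. By convention, $\gamma_{n+1}$ is true. The *pivot* is the least $i$ such that $\alpha_i$ holds.

Let $L$ consist of the words of this form that have a pivot $i$ and satisfy at least one of the following.

- **(L1)** $\gamma_i$ holds and cell $i$ is faulty.
- **(L2)** $i>1$, and $\beta_i\wedge\gamma_{i+1}$ holds.
- **(L3)** $i=1$, $\beta_1\wedge\gamma_2$ holds, and some gadget other than the first has a broken position.
- **(L4)** No gadget has a broken position.

*Three registers suffice deterministically.* The program inspects all positions of all gadgets up to and including the pivot. If $i=1$ and $\gamma_1$ fails, only (L3) can hold, and the program decides it by inspecting all remaining gadgets.

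In every other case, the disjunction of (L2)–(L4) is equivalent to $\beta_i\wedge\gamma_{i+1}$. The program then uses two variables for the fault test of cell $i$, and the third to determine $\gamma_{i+1}$.

*Two registers do not suffice deterministically.* Consider words of two blocks over the even integers, with a fixed first block in which $\alpha_1$ fails. Let the second gadget begin with three fixed, distinct, fresh letters that occur only in this gadget. Each of its positions decides membership for a suitable continuation:

- If $\beta_2$ holds and cell 2 is idle, the word is in $L$ iff $\alpha_2$ holds.
- If $\alpha_2$ holds and cell 2 is idle, the word is in $L$ iff $\beta_2$ holds.
- If $\alpha_2\wedge\neg\beta_2$ holds and cell 2 is faulty, the word is in $L$ iff $\gamma_2$ holds. Any label with $e=0$ makes cell 2 faulty.

At the midpoint of this gadget, a $2$-DRA lacks some $c_j$. It then treats $c'_j=c_j$ and $c'_j=c_j+1$ alike, so it does not recognize $L$. Thus the canonical DRA of $L$ has exactly three registers.

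*If $\mathcal T$ is unsolvable, then $\mathrm{reg}(L)\le2$.* Each of (L1)–(L3) can be verified with two variables. The program guesses the pivot and confirms it by inspecting first positions. It needs at most one more position in the pivot's gadget. Afterwards, it either runs one fault test or inspects at most two positions per gadget.

Two variables also suffice for the following condition.

- **(L5)** For some $s$, cell $s$ is faulty, $\alpha_s\wedge\gamma_s$ holds, and $\beta_t\wedge\gamma_t$ holds for all $t<s$.

Every word satisfying (L5) is in $L$. Indeed, it has a pivot $i\le s$. If $i=s$, then (L1) holds. If $i<s$, then $\beta_i\wedge\gamma_{i+1}$ holds, which gives (L2) when $i>1$. When $i=1<s$, the first gadget is also entirely intact, so (L3) or (L4) holds.

Since $\mathcal T$ is unsolvable, (L4) implies (L5) by Lemma 2(b). Hence $L$ is defined by the disjunction of (L1), (L2), (L3) and (L5).

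*If $\mathcal T$ is solvable, then $\mathrm{reg}(L)>2$.* Take the cells of Lemma 2(c), and put a clean gadget with fresh even letters before each of them. The resulting word satisfies (L4). Suppose that a $2$-RA recognizes $L$, and fix an accepting run on this word. Every gadget has a free position.

If the first position is free in every gadget, break all first positions. The new word has no pivot. Otherwise, let $s$ be the first gadget whose first position is not free. One of the following cases applies.

- The second position of gadget $s$ is free. Break it, together with the first positions of gadgets $1,\dots,s-1$. The pivot is $s$, and $\beta_s$ fails.
- The third position is free and $s>1$. Break it, together with the first positions of gadgets $1,\dots,s-2$. The pivot is $s-1$, and $\gamma_s$ fails.
- The third position is free and $s=1$. Break only this position. The pivot is $1$, and all later gadgets are intact.

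In each case, (L2) and (L3) fail. Moreover, (L1) fails because no cell is faulty, and (L4) fails because a position was broken. So we always obtain a word outside $L$, and Lemma 3 shows that it is accepted. This is a contradiction. ∎

### 3.3 Decidability with Fewer Registers

For each $k$, there is a best approximation from below by a $k$-RA. Its configurations represent the sets of configurations of the given DRA that can be described using $k$ data values. The construction is given in Appendix A.

**Lemma 5.** *From a DRA $\mathcal A$ and a number $k$ one can compute a $k$-RA $\mathcal U_k$ with $L(\mathcal U_k)\subseteq L(\mathcal A)$ such that every $k$-RA $\mathcal B$ with $L(\mathcal B)\subseteq L(\mathcal A)$ satisfies $L(\mathcal B)\subseteq L(\mathcal U_k)$.*

**Theorem 6.** *For $k\le1$, it is decidable whether a given DRA has an equivalent $k$-RA. In particular, data-minimality is decidable for DRAs with at most two registers.*

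*Proof.* By Lemma 5, an equivalent $k$-RA exists iff $L(\mathcal A)\subseteq L(\mathcal U_k)$. Inclusion of an arbitrary RA language in the language of a one-register RA is decidable, both with identity tests [12, Appendix A] and with order [9]. ∎

## 4 Inapproximability of Minimization

In this section, we enlarge the gap between the two cases of the reduction, first for registers and then for states.

### 4.1 The Number of Registers

**Theorem 7.** *From a tiling system $\mathcal T$ and a number $m\ge24$ one can compute a well-typed $3m$-DRA whose language $L_m$ satisfies*

- *$\mathrm{reg}(L_m)\le2$ if $\mathcal T$ is unsolvable;*
- *$\mathrm{reg}(L_m)>m/24$ if $\mathcal T$ is solvable.*

Intuitively, a broken position will now cancel the fault test of an earlier cell. If enough tests are cancelled, a DRA can run all the remaining ones. Consistency rules between consecutive blocks guarantee that either enough tests are cancelled or none are. A violation of these rules can be found with two registers, whereas showing that no test is cancelled requires many.

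A block now consists of an $m$-gadget called the *selector*, then a cell, and then $m$ further $m$-gadgets called *links*. Positions and links are numbered by $\mathbb Z_m$. *Entry $(u,v)$* of a block is position $u$ of its link $u-v$. The entries form an $m\times m$ matrix, in which each row and each column has exactly one entry in every link.

For block $t$, let $S_t\subseteq\mathbb Z_m$ be the set of broken positions of the selector, and let $M_t\subseteq\mathbb Z_m^2$ be the set of broken entries. A selector *kills* a value if the value occurs in its first half and the first position at which it occurs is broken. Cell $t$ is *active* if it is labelled or $t=1$, so every faulty cell is active. An active cell $t$ is *alive at $s\ge t$* if none of the selectors $t+1,\dots,s$ kills its key.

The language $L_m$ consists of the words of $n\ge1$ blocks that satisfy at least one of the following.

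- **(G1)** For some $t<n$, the first projection of $M_t$ differs from $S_t$, or its second projection differs from $S_{t+1}$.
- **(G2)** There are active cells $t<s$ such that $t$ is alive at $s$ and $S_t\cap S_s\ne\emptyset$.
- **(G3)** Some faulty cell is alive at $n$.
- **(G4)** All sets $S_t$ are empty.

Theorem 7 follows from the next two lemmas.

**Lemma 8.** *One can construct a well-typed $3m$-DRA for $L_m$. If $\mathcal T$ is unsolvable, then $\mathrm{reg}(L_m)\le2$.*

*Proof.* The deterministic program uses $m$ variables to inspect all positions of all gadgets, and thereby decides (G1) and (G4). If (G1) fails, then $S_t=\emptyset\Leftrightarrow S_{t+1}=\emptyset$ for all $t<n$. So as soon as one $S_t$ is empty, (G1) or (G4) is certain to hold, and it only remains to check that the word consists of whole blocks.

Until then, the program keeps a list of the alive cells. For each listed cell $t$, it records $S_t$ in the control and runs the fault test. The test holds the key, so the program notices when the key is killed and then removes the cell. When a new active cell $s$ arrives, the program checks whether $S_s$ meets a listed set. If it does, (G2) holds, and again only the length remains to be checked. Otherwise, $s$ joins the list. At the end of the word, the listed tests decide (G3).

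The listed sets are nonempty and pairwise disjoint, so the list has at most $m$ members. Their tests use at most $2m$ variables. A new cell can be read with the $m$ variables reserved for gadgets. Hence $3m$ variables suffice.

We now verify (G1)–(G3) nondeterministically with two variables.

For (G1), guess $t$ and either a row $u$ or a column $v$. Inspect all its entries in block $t$, and also position $u$ of selector $t$ or position $v$ of selector $t+1$, respectively. This involves at most one position per gadget, so one variable suffices.

A program holding a key $y$ can check that a selector does not kill it without using another variable. It remembers the first $j$ with $c_j=y$, if there is one, and checks that $c'_j=y$. Running this check alongside the fault test of a guessed cell verifies (G3).

For (G2), guess $t$, $s$ and a position $u$. Check that $u\in S_t$ and that cell $t$ is active. Then keep $y_t$ in the first variable to check that $t$ is alive at $s$. Use the second variable to check that $u\in S_s$ and that cell $s$ is active.

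Finally, suppose that $\mathcal T$ is unsolvable. Under (G4) no value is killed, so (G3) holds by Lemma 2(b). Thus $L_m$ is defined by the disjunction of (G1)–(G3). ∎

**Lemma 9.** *If $\mathcal T$ is solvable, no $k$-RA with $k\le m/24$ recognizes $L_m$.*

*Proof.* Take the cells of Lemma 2(c). Let $Y$ be a finite set of at least $m$ even integers that contains all their keys. A *sweep* is a sequence of blocks with idle cells, one block for each $m$-element subset of $Y$, in which the selector is a clean gadget listing that subset.

Form a word $w$ by giving each labelled cell its own block and placing a sweep after it. The links, and the selectors outside the sweeps, are clean gadgets with fresh even letters. The idle cells also have fresh even letters. Let $n$ be the number of blocks. The word $w$ satisfies (G4) and has no faulty cell.

Suppose that a $k$-RA with $k\le m/24$ recognizes $L_m$, and fix an accepting run on $w$. We will choose positions $u_1,\dots,u_n$ in turn. We then break position $u_t$ of selector $t$ for every $t$, and entry $(u_t,u_{t+1})$ of block $t$ for every $t<n$.

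*Available positions.* A selector has at most $2k$ non-free positions, and a block has at most $km$ non-free entries. Call a row *light* if it has fewer than $m/4$ non-free entries. At most $4k$ rows of a block are not light. Say that $v$ is *available* in block $t$ if

1. position $v$ of selector $t$ is free,
2. row $v$ of block $t$ is light, and
3. $t=1$, or entry $(u_{t-1},v)$ of block $t-1$ is free.

We always choose $u_t$ to be available. In particular, row $u_{t-1}$ of block $t-1$ is light when $t>1$. So the number of unavailable positions in block $t$ is less than
$$2k+4k+m/4\le m/2 .$$
With $h=\lceil m/2\rceil$, every set of $h$ positions therefore contains an available one.

*Choosing the positions.* Here, being alive refers to the word with the chosen positions broken. We maintain the invariant that at most $h-1$ cells are alive just before each block with a labelled cell. It holds initially.

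In a block $t$ with a labelled cell, choose an available $u_t$ that differs from $u_s$ for every cell $s$ alive just before this block. This is possible because at least $m-h+1\ge h$ positions differ from all these $u_s$. At most $h$ cells are alive after the block.

In a block of a sweep, choose an available position that carries the key of a currently alive cell, if there is one. Otherwise, choose any available position.

A sweep has no active cells. To restore the invariant, it therefore suffices to show that some cell is killed whenever exactly $h$ cells are alive at the start of the sweep. Their $h$ distinct keys occur together in some selector of the sweep. If none has been killed before that selector, one of their $h$ positions is available, and our rule kills one of them.

*The resulting word.* All positions that we break are free, so the RA accepts the new word by Lemma 3. In this word, $S_t=\{u_t\}$ for all $t$, and $M_t=\{(u_t,u_{t+1})\}$ for all $t<n$. Hence (G1) and (G4) fail. Condition (G2) fails by our choice of $u_t$ in the blocks with labelled cells. Condition (G3) fails because the cells are unchanged. So the RA accepts a word outside $L_m$, a contradiction. ∎

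Taking $m=24k$ gives the gap between $2$ and $k$ for DRAs with $72k$ registers.

**Corollary 10.** *For each fixed $k\ge2$, it is undecidable whether a given DRA has an equivalent $k$-RA. Moreover, let $\varphi:\mathbb N\to\mathbb N$ be any function. No algorithm produces, for every DRA language $L$, an RA for $L$ with at most $\varphi(\mathrm{reg}(L))$ registers. This holds whether the algorithm is given a DRA for $L$, or learns $L$ from membership queries, memorability queries and equivalence queries on DRAs.*

*Proof.* The first claim is Theorem 7 with $m=24k$. For the second, let $k=\max\{2,\varphi(0),\varphi(1),\varphi(2)\}$. On $L_{24k}$, the output of such an algorithm would have at most $k$ registers iff $\mathcal T$ is unsolvable. A learner would also yield such an algorithm, since all three kinds of queries can be answered effectively from a DRA for the target [13, Sects. 3 and 4.2]. ∎

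### 4.2 The Number of States

The number of stored letters is determined by the state, and it grows by at most one in each step. Hence every RA for $L$, well-typed or not, has more than $\mathrm{reg}(L)$ states. To obtain a gap for states, we must also make the automaton of Lemma 8 much smaller than $m$. We do this by moving its counters into registers.

An *index program* is a program with additional variables, called *indices*, that range over $\mathbb Z_m$ and are initially $0$. Just before reading a letter, it may increment or guess any of its indices. It may also copy them, reset them to $0$, and test them for equality with each other, with $0$ and with $-1$. The text of the program does not depend on $m$.

The nondeterministic program for (G1)–(G3) is an index program depending only on $\mathcal T$. Two indices hold the current position in a half-gadget and the number of the current link. Two more suffice for the guessed row, column or selector position, and for the position awaited in the current gadget. For column $v$, the awaited position in link $g$ is $v+g$, so it is incremented once per link.

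An *$m$-ruler* is a word $\rho=r_0r_1\dots r_{m-1}r_0$ in which $r_0,\dots,r_{m-1}$ are distinct. A word is *$m$-ruled* if it has the form $\rho a_1\rho a_2\dots\rho a_N$ for an $m$-ruler $\rho$ and some $N\ge1$. Let $L^{[m]}$ consist of all words that are not $m$-ruled, together with the $m$-ruled words for which $a_1\dots a_N\in L$. Let $W_m$ be the set of words whose first letter occurs again, with its second occurrence at a distance other than $m$ from the first.

**Lemma 11.** *Let $m\ge2$.*

*(a) From a DRA for $L$ one can compute a DRA for $L^{[m]}$, and $\mathrm{reg}(L^{[m]})\ge\mathrm{reg}(L)$.*

*(b) From an index program $P$ one can compute an ordinary program $P'$, independent of $m$, with the following property. If $P$ recognizes $L$ with indices over $\mathbb Z_m$, then $L^{[m]}=L(P')\cup W_m$.*

The proof is in Appendix B.

**Theorem 12.** *Fix an integer $c\ge1$. No algorithm, given a DRA and a number $s$, distinguishes the case where some equivalent well-typed RA has at most $s$ states from the case where every equivalent RA has more than $s^c$ states. In particular, a state-minimal nondeterministic RA cannot be computed from a DRA.*

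*Proof.* Let $d=c+1$. For $p\ge24$, put $m=p^d$ and
$$K_p=\big((L_m)^{[m]}\big)^{[p]} .$$
By Lemmas 8 and 11(a), we can compute a DRA for $K_p$. If $\mathcal T$ is solvable, then $\mathrm{reg}(K_p)>p^d/24$ by Lemmas 9 and 11(a). Every RA for $K_p$ then has more than $p^d/24$ states.

Suppose that $\mathcal T$ is unsolvable. Then the index program for (G1)–(G3) recognizes $L_m$. By Lemma 11(b), $(L_m)^{[m]}=L(P')\cup W_m$ for a program $P'$ independent of $p$. The language $W_{p^d}$ is recognized by an index program over $\mathbb Z_p$ that counts with $d$ digits and an overflow bit. So a single index program over $\mathbb Z_p$ recognizes $(L_m)^{[m]}$ for all $p$.

A second application of Lemma 11(b) gives $K_p=L(P'')\cup W_p$, with $P''$ independent of $p$. A $1$-RA with $O(p)$ states recognizes $W_p$. We obtain a well-typed RA $\mathcal B_p$ for $K_p$ with $O(p)$ states, where the constant depends only on $\mathcal T$ and $d$.

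The automaton $\mathcal B_p$ can be constructed without knowing whether $\mathcal T$ is solvable. Increase $p$ until its number $s$ of states satisfies $s^c\le p^d/24$. This eventually happens because $d>c$. Distinguishing the two cases for $K_p$ and $s$ would decide whether $\mathcal T$ is solvable. ∎

## 5 Conclusion and Discussion

The minimization and learning algorithms of [13] return an optimal automaton within the class of well-typed DRAs. We have shown that no algorithm can offer the same guarantee among all RAs, for either registers or states. The problem of whether a DRA has an equivalent $k$-RA is decidable exactly for $k\le1$. Our hard languages use only identity tests, and the lower bounds hold even when the competitor uses the order.

Several questions remain. We have not determined the complexity of the case $k=1$, or whether it is decidable that a given DRA is itself state-minimal. Our small automata are highly ambiguous, so the reductions also leave open whether the least number of registers of an equivalent *unambiguous* RA is computable.

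## A Missing Proofs of Section 3

### A.1 Proof of Lemma 2

(a) The test stores $x_t$ in order to read the label of cell $t$. It then stores $y_t$ in the first variable and $z_t$ in the second. By comparing later names with these variables, it identifies $\mathrm{dn}(t)$ and $\mathrm{rt}(t)$. It can read their labels without another variable, because it already holds their names.

After reading the label of $\mathrm{rt}(t)$, the test overwrites the second variable with $y_{\mathrm{rt}(t)}$. If $\mathrm{dn}(t)$ comes later, the test compares this value with the subsequent names up to and including $x_{\mathrm{dn}(t)}$, and with $z_{\mathrm{dn}(t)}$. These observations determine (C1)–(C5).

(b) Suppose that a nonempty sequence has no faulty cell. By (C1), cell 1 is labelled. By (C2), we can follow $\mathrm{rt}$ from cell 1 until we first reach a cell with $e=1$, say after $a$ steps. This must happen, because $\mathrm{rt}(t)>t$ and the sequence is finite. Likewise, following $\mathrm{dn}$ first reaches a cell with $f=1$ after some number $b$ of steps.

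We construct labelled cells $G(i,j)$ for $0\le i\le b$ and $0\le j\le a$ such that:

- $G(i,j)$ has $e=1$ iff $j=a$, and $f=1$ iff $i=b$;
- $G(i,j)=\mathrm{rt}(G(i,j-1))$ if $j>0$;
- $G(i,j)=\mathrm{dn}(G(i-1,j))$ if $i>0$.

Put $G(0,j)=\mathrm{rt}^j(1)$ and $G(i,0)=\mathrm{dn}^i(1)$. Their bits are correct, since these steps along $\mathrm{rt}$ preserve $f$ and these steps along $\mathrm{dn}$ preserve $e$.

For $i,j>0$, we proceed by induction on $i+j$. The cell $t=G(i-1,j-1)$ has $e=f=0$. The cell $\mathrm{rt}(t)=G(i-1,j)$ has $f=0$, so $G(i,j):=\mathrm{dn}(\mathrm{rt}(t))$ exists by (C3). It is the first cell after $\mathrm{rt}(t)$ with name $y_{\mathrm{rt}(t)}$. By (C4), it is also the first cell after $\mathrm{dn}(t)$ with name $z_{\mathrm{dn}(t)}$, which is $\mathrm{rt}(G(i,j-1))$. It inherits $e$ from $G(i-1,j)$ by (C3), and $f$ from $G(i,j-1)$ by (C2).

By (C1), (C2), (C3) and (C5), the tiles of the cells $G(i,j)$ form a solution of $\mathcal T$.

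(c) Take a solution with rows $0,\dots,b$ and columns $0,\dots,a$. Choose distinct even integers $N(i,j)$ for $0\le i\le b+1$ and $0\le j\le a+1$. For square $(i,j)$, form a cell over the even integers with
$$x=N(i,j),\qquad y=N(i+1,j),\qquad z=N(i,j+1),$$
labelled with the tile of the square and the correct border bits. List these cells row by row. The keys are distinct, and $\mathrm{rt}$ and $\mathrm{dn}$ give the right and lower neighbors whenever these exist.

Conditions (C1)–(C3) and (C5) are immediate. The common value in (C4) is $N(i+1,j+1)$, and the only cell with this name comes after the cell of square $(i+1,j)$. Finally, an inserted idle cell with fresh letters is not faulty, and no other cell points to it. ∎

### A.2 Proof of Lemma 5

Acceptance depends only on types, and all three alphabets realize the same types. We may therefore assume that $\Sigma=\mathbb Q$. Any two words of the same type are then related by an automorphism of $(\mathbb Q,R)$. We also complete $\mathcal A$ with a rejecting sink.

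Let $r$ be a word of at most $k$ distinct letters. A set $X$ of configurations of $\mathcal A$ is *$r$-definable* if membership of $(q,v)$ in $X$ depends only on $q$ and the type of $rv$. Such a set is described by a set of pairs, each consisting of a state and a type. There are finitely many descriptions.

A state of $\mathcal U_k$ consists of a type for $r$ and such a description. Its configurations can thus be viewed as pairs $(X,r)$ with $X$ an $r$-definable set. The initial configuration is $(\{(q_0,\varepsilon)\},\varepsilon)$. A configuration $(X,r)$ is final if every member of $X$ has a final state.

On a letter $a$, we allow a step from $(X,r)$ to $(X',r')$ whenever $r'$ is obtained from $ra$ by a permitted erasure and the $a$-successor of every member of $X$ lies in $X'$. By invariance under automorphisms, this condition depends only on the two states, the erasure set and the type of $ra$. It can be decided by enumerating the states $q$ of $\mathcal A$ and the types of the words $rav$ for configurations $(q,v)$. Thus $\mathcal U_k$ is a computable $k$-RA.

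If a word leads $\mathcal U_k$ to $(X,r)$, then by induction it leads $\mathcal A$ into $X$. Hence $L(\mathcal U_k)\subseteq L(\mathcal A)$.

Now let $\mathcal B$ be a $k$-RA with $L(\mathcal B)\subseteq L(\mathcal A)$. For a configuration $(p,r)$ of $\mathcal B$, let $X_{p,r}$ be the set of configurations that $\mathcal A$ reaches on the words that can lead $\mathcal B$ to $(p,r)$. This set is invariant under the automorphisms fixing $r$, so it is $r$-definable. If $\mathcal B$ can move from $(p,r)$ to $(p',r')$ on $a$, then all $a$-successors of members of $X_{p,r}$ lie in $X_{p',r'}$. If $p$ is final, every member of $X_{p,r}$ has a final state.

Given an accepting run of $\mathcal B$, replace its first configuration by the initial configuration of $\mathcal U_k$, and each later configuration $(p,r)$ by $(X_{p,r},r)$. The result is an accepting run of $\mathcal U_k$ on the same word. ∎

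## B Missing Proofs of Section 4

### B.1 Proof of Lemma 11

(a) A DRA for $L^{[m]}$ stores the first $m$ letters, checks whether the word is $m$-ruled, and simulates the given DRA on the letters $a_i$.

Conversely, let a $k$-RA recognize $L^{[m]}$. On input $a_1\dots a_N$, a program can simulate it on $\rho a_1\dots\rho a_N$. The program treats $r_0<\dots<r_{m-1}$ as symbolic constants smaller than all input letters. Stored ruler letters are kept in the finite control, so $k$ variables suffice. The simulation is correct because actual numbers with these properties exist for every input word, and acceptance depends only on types. The empty word is handled by a fresh initial state. Hence $\mathrm{reg}(L)\le k$.

(b) The program $P'$ stores the first letter $r_0$ and tries to split the input into pieces $r_0\,u\,r_0\,a$, where $r_0$ does not occur in $u$ and $a$ is a single letter. There is at most one such splitting. The program accepts in each of the following cases.

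1. The input is empty or has no such splitting.
2. The first word $u$ repeats a letter.
3. Some letter has different successors inside the first factor $r_0ur_0$ and inside a later one.

Each case can be verified nondeterministically with at most three variables and a control independent of $m$.

A word fails to be $m$-ruled exactly when it belongs to $W_m$ or falls under one of these cases. Indeed, none of these possibilities occurs for an $m$-ruled word. If a word is outside $W_m$ and avoids cases 1 and 2, its first factor is an $m$-ruler. A later factor also starts with $r_0$ and ends at the next $r_0$, so neither factor is a proper prefix of the other. If they differ, their first difference gives case 3.

Finally, $P'$ also accepts if a simulation of $P$ on the letters $a$ accepts. The simulation represents the index value $j$ by the letter $r_j$, and it keeps $r_0$ and $r_{m-1}$ in two additional variables. Copying, resetting and comparing indices become the same operations on variables. Increments and guesses are performed while reading the ruler that precedes the next letter. To guess an index, the program stores any letter of that ruler. To increment an index, it waits for the first occurrence of its value in the ruler and stores the following letter. The closing $r_0$ makes this correct modulo $m$.

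The simulation is faithful on $m$-ruled words. Its behavior on other words is irrelevant, because they all belong to both $L^{[m]}$ and $L(P')\cup W_m$. Hence these two languages are equal. ∎
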